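# Exceptional Points of Density and Hazard Rate Estimators for Right Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The law of the iterated logarithm describes a smoothed Kaplan–Meier estimator at one point at a time. We determine how large the set of points with much larger errors must be, whatever the estimator. The density or hazard rate is assumed positive and Hölder continuous, with known exponent $\beta>0$ and known constant, on a compact interval inside the follow-up period. The censoring distribution is continuous. Errors are measured in units of the minimax uniform error. For a continuous function $\rho$, one estimator can confine the points with limiting error above $\rho(t)$ to Hausdorff dimension $1-t^2$, for all $t\in[0,1]$, if and only if
$$\rho(s)+\rho(t)\ge 2\{(s+t)/2\}^{2\beta/(2\beta+1)}\quad\text{for all } s,t\in[0,1].$$
Among estimators with the iterated logarithm rate at each fixed point, the smallest worst-case dimension of the points with limiting error above $a<2^{1/(2\beta+1)}$ is $1-2^{-1/\beta}a^{2+1/\beta}$. Requiring that rate, or the optimal rate of integrated mean squared error, multiplies the best uniform error by exactly $2^{1/(2\beta+1)}$.

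*Key words and phrases.* Kaplan–Meier, density and hazard functions, law of the iterated logarithm, exact minimax constant, Hausdorff dimension, packing dimension.

*MSC 2020:* 62G07, 62N02, 60F15, 28A80.

## 1 Introduction

An estimated density or hazard rate is read as a whole curve. Much of the theory for censored data, however, concerns a point fixed in advance or an average over points. Bouezmarni, El Ghouch, and Mesfioui (2011) smooth the Kaplan–Meier estimator with gamma kernels. They study its integrated mean squared error (IMSE), its asymptotic normality and, through Hall (1981), its law of the iterated logarithm. The null set in that law depends on the point. This raises two questions. Can any estimator obey such a law at all points simultaneously? If not, how does good behaviour at typical points constrain the behaviour at the remaining ones?

For particular procedures a good deal is known. Diehl and Stute (1988) and Deheuvels and Einmahl (2000) give exact uniform laws for kernel estimators under censoring. Orey and Taylor (1974) find the Hausdorff dimension of the points where the iterated logarithm law fails for Brownian motion, and Deheuvels and Mason (1995) do the same for empirical increments. Khoshnevisan, Peres, and Xiao (2000) show that packing dimension governs which sets contain such points. Recent results on gamma kernels concern risk bounds and bandwidth choice; see Breuil and Kaakaï (2025) and Ouimet (2026).

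The exact bounds that are valid for all estimators treat one size of error at a time. Without censoring, the minimax constant in the uniform norm is due to Korostelev (1993), Donoho (1994) and Korostelev and Nussbaum (1999). Korostelev (1996) studies large deviations at a given level. Cai, Low, and Zhao (2007) find a conflict between integrated and pointwise risks on Sobolev classes. Kirichenko and Grünwald (2020) and Duchi and Haque (2024) prove iterated logarithm lower bounds for a single parameter. We know of no earlier result on the dimension of the exceptional sets of an arbitrary estimator.

Here we characterize all continuous bounds on these dimensions that an estimator can achieve on a given Hölder class of positive densities or hazard rates. Every estimator has, for some member of the class, a set of full dimension on which its error is infinitely often at least of order $(\log n/n)^{\beta/(2\beta+1)}$. No estimator is best for all sizes of error. A best one does exist among estimators with good pointwise behaviour, and we construct it. The exact uniform constant under censoring is an endpoint of the characterization. As in the work of Korostelev and Donoho, the smoothness parameters are known.

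Section 2 describes the model and the estimators, and Section 3 states the results. Section 4 discusses the case $\beta=2$. All proofs are in the Appendix.

## 2 Methodology

The lifetimes $T_i\ge0$ and the censoring times $C_i\ge0$ form two independent i.i.d. sequences with distribution functions $F$ and $G$. The data are $X_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$. A bar denotes a survival function, and $\bar H=\bar F\bar G$. The target $Z$ is either the density $f$ or the hazard rate $h=f/\bar F$. Put
$$W=\bar G\ \text{ if } Z=f,\qquad W=\bar H\ \text{ if } Z=h,\qquad \sigma^2=Z/W .$$
In both cases the uncensored observations have subdensity $ZW$.

Fix $T,\beta,L>0$ and a continuous $G$ with $G(T)<1$. Let $m$ be the largest integer smaller than $\beta$, and write
$$[g]=\sup_{x\ne y}\frac{|g^{(m)}(x)-g^{(m)}(y)|}{|x-y|^{\beta-m}} .$$
The class $\mathcal F$ consists of all $F$ such that
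$$[Z]\le L\ \text{ and }\ M^{-1}\le Z\le M\ \text{ on } [0,T],\qquad \bar H(T)\ge M^{-1}.$$
The constant $M$ is large enough for some $F_0$, with $Z\equiv z_0$ on $[0,T]$, to satisfy these inequalities strictly. **These assumptions hold throughout.**

An *estimator* is any sequence of real Borel functions $\hat Z_n(x)$ of $x$ and the first $n$ observations. Our lower bounds allow it to depend on $G$ and $M$. The estimators that we construct use neither.

Set
$$q=\frac{2\beta}{2\beta+1},\qquad w_n=n^{1/(2\beta+1)},\qquad u_n=\sqrt{2\log w_n},\qquad \varphi(t)=2(t/2)^q ,$$
and let $c_\beta=\sup\{g(0):[g]\le1,\ \|g\|_2\le1\}$, over functions on $\mathbb R$. The unit of error is
$$\psi_n(x)=c_\beta L^{1-q}\left(\frac{\sigma(x)u_n}{\sqrt n}\right)^{q}.$$
It has order $(\log n/n)^{q/2}$ and is the censored analogue of the Korostelev–Donoho bound. The *limiting error* and the *exceptional sets* of an estimator are
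$$e(x)=\limsup_{n}\frac{|\hat Z_n(x)-Z(x)|}{\psi_n(x)},\qquad \mathcal E(a)=\{x\in[0,T]:e(x)>a\}.$$

We write $\dim_H$ and $\dim_P$ for Hausdorff and packing dimension. Thus $\dim_PE$ is the infimum of the numbers $d$ such that $E$ is a countable union of sets of upper box dimension less than $d$. The central condition on a continuous function $\rho:[0,1]\to[0,\infty)$ is
$$\rho(s)+\rho(t)\ge\varphi(s+t)\qquad\text{for all } s,t. \tag{1}$$
Since $\varphi$ is subadditive, (1) persists on $[0,2]$ if we put $\rho(t)=\rho(1)+\varphi(t-1)$ for $t>1$.

**The estimators.** Let $\hat W$ be the left-continuous Kaplan–Meier estimator of $\bar G$ when $Z=f$, and the proportion at risk when $Z=h$. Let $\hat\mu$ give mass $\delta_i/\{n\hat W(X_i)\}$ to $X_i$. This is the Kaplan–Meier or the Nelson–Aalen measure.

For a kernel $K$, put $B(K)=\sup_{[g]\le1}|\int Kg-g(0)|$. Lemma 1 in the Appendix provides right-continuous kernels $K_j$, supported in $[-Cj,Cj]$ and of total variation at most $Cj$, with $B(K_j)<\infty$ and
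$$\|K_j\|_2=qc_\beta,\qquad \limsup_jB(K_j)\le(1-q)c_\beta. \tag{2}$$
For $1\le j\le\log n$, let
$$b_j=(j^2/n)^{1/(2\beta+1)},\qquad \hat Z_{n,j}(x)=b_j^{-1}\int K_j\{(y-x)/b_j\}\,d\hat\mu(y).$$

Define $\check Z_n(x)$ in the same way, with bandwidth $(\log\log n/n)^{1/(2\beta+1)}$ and a fixed one-sided polynomial kernel. This kernel reproduces polynomials of degree $m$ and points towards $T/2$. We use $\check Z_n$ on the boundary region $\partial_n$, which consists of the points within $w_n^{-1}\log^4n$ of $0$ or $T$. We also put $\hat\sigma^2=\check Z_n/\hat W$, or $\hat\sigma=1$ if this is not a positive number. Let $\hat\psi_n$ be $\psi_n$ computed with $\hat\sigma$.

For $x\notin\partial_n$ and $\tau\ge0$, define
$$p_j=\{LB(K_j)+2j^{-1/2}\}b_j^\beta,\qquad v_j=\frac{qc_\beta\hat\sigma(x)}{\sqrt{nb_j}},\qquad \omega(\tau)=\min_j(2p_j+\tau v_j),$$
$$I(\tau)=\{z:\ |z-\hat Z_{n,j}(x)|\le p_j+\tau v_j\ \text{ for all } j\}.$$
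The interval $I(\tau)$ contains the values that are plausible if the noise at $x$ has size $\tau$. Given a function $r$ with
$$r(\tau)+r(\tau')\ge\omega(\tau+\tau'), \tag{3}$$
our estimator is
$$\sup\{z-r(\tau):\ \tau\text{ in the domain of } r,\ z\in I(\tau)\}. \tag{4}$$
We use two choices of $r$.

- For $\hat Z_n^*$, take $r=\omega$ on $[0,\infty)$. Then (3) holds because $\omega$ is concave and nonnegative.
- For $\hat Z_n^\rho$, take $r(\tau)=\hat\psi_n(x)\rho(\tau/u_n)+\Delta$ on $[0,2u_n]$, where $\Delta\ge0$ is the least number for which (3) holds.

Both estimators are truncated to $[0,n]$. They are recomputed only at the sample sizes $\lfloor e^{\sqrt k}\rfloor$ and are left unchanged in between.

Intersecting intervals across bandwidths is an idea of Lepski (1990) and Goldenshluger and Nemirovski (1997). Devroye, Lerasle, Lugosi, and Oliveira (2016) intersect across confidence levels. Formula (4), modelled on the extension formula of McShane (1934), combines the levels without losing a constant.

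## 3 Asymptotic properties

The first theorem identifies what can be achieved.

**Theorem 1** *Let $\rho:[0,1]\to[0,\infty)$ be continuous. The following statements are equivalent.*

*(a) Condition (1) holds.*

*(b) There is an estimator such that, for every $F\in\mathcal F$, every $t\in[0,1]$ and every nonrandom $E\subset[0,T]$ with $\dim_PE\le t^2$,*
$$\sup_{x\in E}e(x)\le\rho(t)\quad a.s.$$

*(c) There is an estimator such that, for every $F\in\mathcal F$ and every $t\in[0,1]$,*
$$\dim_H\mathcal E(\rho(t))\le1-t^2\quad a.s.$$

*Under (a), the estimator $\hat Z_n^\rho$ has properties (b) and (c), and for every $F\in\mathcal F$,*
$$\limsup_n\sup_{x\in[0,T]}\frac{|\hat Z_n^\rho(x)-Z(x)|}{\psi_n(x)}\le\rho(1)\quad a.s. \tag{5}$$

Taking $s=t$ in (1) gives $\rho(t)\ge t^q$. Any one of these bounds with $t>0$ can be met, by taking for $\rho$ a tangent to $t^q$. In particular, $\psi_n$ is the best possible uniform error. The bounds cannot all be met, since $t^q$ is strictly concave and so violates (1).

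Two solutions of (1) stand out. The smallest one with $\rho(1)=1$ is $\varphi(1+t)-1$, which is positive at zero. The smallest one with $\rho(0)=0$ is $\varphi$, whose value at one is
$$A=2^{1/(2\beta+1)}.$$

The second solution corresponds to estimators that behave well at each fixed point. The next theorem needs only a weak form of this property:
$$\{\hat Z_n(x)-Z(x)\}/\psi_n(x)\to0\ \text{ in probability, for every } F\in\mathcal F \text{ and } x\in(0,T). \tag{6}$$

**Theorem 2** *There is a probability measure $\Pi$ on $\mathcal F$ for which (i) and (ii) hold.*

*(i) For every estimator and $\Pi$-almost every $F$, almost surely*
$$\dim_H\mathcal E(a)\ge1-a^{2+1/\beta}\qquad\text{for all } a\in[0,1).$$

*(ii) For every estimator satisfying (6) and $\Pi$-almost every $F$, almost surely*
$$\dim_H\mathcal E(a)\ge1-2^{-1/\beta}a^{2+1/\beta}\qquad\text{for all } a\in[0,A). \tag{7}$$

*(iii) For every $F\in\mathcal F$, the estimator $\hat Z_n^*$ satisfies the reverse of (7) almost surely, and it satisfies (5) with bound $A$. For each $x\in[0,T]$, including the endpoints,*
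$$|\hat Z_n^*(x)-Z(x)|=O\{(\log\log n/n)^{\beta/(2\beta+1)}\}\quad a.s.$$
*Moreover,*
$$\sup_{F\in\mathcal F}\mathbb E\int_0^T(\hat Z_n^*-Z)^2=O(n^{-2\beta/(2\beta+1)}). \tag{8}$$

The optimal IMSE rate carries the same cost in the uniform norm.

**Proposition 1** *If an estimator $\hat Z_n$ satisfies (8), then for $\Pi$-almost every $F$,*
$$\limsup_n\sup_{x\in[0,T]}\frac{|\hat Z_n(x)-Z(x)|}{\psi_n(x)}\ge A\quad a.s.$$

Finally, we give the exact constant when the times of interest are specified in advance.

**Proposition 2** *Let $E\subset[0,T]$ be a nonempty Borel set, and put $a_E=(\dim_PE)^{\beta/(2\beta+1)}$. Some estimator satisfies $\sup_Ee\le a_E$ a.s. for all $F\in\mathcal F$. For every estimator and every $a<a_E$, there is an $F\in\mathcal F$ with $\sup_Ee\ge a$ a.s.*

## 4 Application

Take $\beta=2$, so that $Z'$ is Lipschitz. This is the Hölder version of the twice continuously differentiable model used for gamma kernels, and it is slightly larger than that model.

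Theorem 2(i) applies to the gamma kernel estimators with any bandwidth, cross-validated or not, and to all their competitors. For each of them there is an $F\in\mathcal F$ under which the error fails to be $o\{(\log n/n)^{2/5}\}$ on a set of Hausdorff dimension one. The dependence of the null set on $x$ in an iterated logarithm law at such a rate therefore cannot be removed by a better method.

Suppose next that an estimator has IMSE of order $n^{-4/5}$ uniformly on $\mathcal F$. Its worst-case uniform error is then at least $2^{1/5}$ times the best possible one. In terms of sample size, this is a factor $\sqrt2$, or $2^{1/\beta}$ for general $\beta$.

If an estimator satisfies (6), then for some $F$ its limiting error exceeds the minimax uniform error on a set of dimension at least $1-2^{-1/2}\approx0.29$. The estimator $\hat Z_n^*$ shows that neither this dimension nor the factor $2^{1/5}$ can be increased.

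## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. Probability spaces are complete.

We first collect some facts from optimal recovery. The variational argument is that of Donoho (1994).

**Lemma 1** *(i) Kernels $K_j$ with the properties listed in Section 2 exist.*

*(ii) For every $\eta>0$ there are $\varepsilon>0$ and a compactly supported $g$ with $[g]<1$, $\|g\|_2\le1$ and $\int g=0$, such that on $[-\varepsilon,\varepsilon]$ the derivative $g^{(m)}$ is constant and $g\ge(1-\eta)c_\beta$.*

**Proof of Lemma 1.** Suppose that $[g]\le1$ and $\|g\|_2\le C$ on $[-R,R]$, with $R\ge1$. Taylor's formula on unit intervals and the equivalence of norms on polynomials bound $g,\dots,g^{(m)}$ independently of $R$. Let $\chi$ be smooth and supported in $(-1,1)$, with $0\le\chi\le\chi(0)=1$. Leibniz's rule gives
$$[g\,\chi(\cdot/R)]\le1+o(1)\qquad(R\to\infty). \tag{9}$$

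(i) Let $g_R$ minimize the $L_2[-R,R]$ norm subject to $[g]\le1$ and $g(0)=1$, and call the minimum $D_R$. A minimizer exists by the Arzelà–Ascoli theorem. It equals $(1-|y|^\beta)_+$ if $\beta\le1$ and is Lipschitz otherwise, so it has bounded variation.

If $[g]\le1$, the functions $1\pm(g-g(0))$ are competitors. By convexity, their inner products with $g_R$ are at least $D_R^2$. Hence
$$\Big|\int g_R\,(g-g(0))\Big|\le\int g_R-D_R^2 .$$
The kernel $K=g_R/\int g_R$ on $[-R,R)$ therefore satisfies $B(K)+D_R\|K\|_2\le1$. By the weighted arithmetic-geometric mean inequality,
$$\Big(\frac{B(K)}{1-q}\Big)^{1-q}\Big(\frac{\|K\|_2}{q}\Big)^q\le D_R^{-q}\le(1+o(1))c_\beta .$$
The last step applies the scaling inequality $g(0)\le c_\beta[g]^{1-q}\|g\|_2^q$ to $g_R\chi(\cdot/R)$ and uses (9).

The left side is invariant under dilations of the kernel, so we may arrange that $\|K\|_2=qc_\beta$. Letting $R\to\infty$ gives (2). Repeating terms of the sequence gives the bounds on support and variation.

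(ii) By (9), there is a compactly supported $g_0$ with $[g_0]<1$, $\|g_0\|_2<1$ and $g_0(0)>(1-\eta)c_\beta$. Let $g_\varepsilon$ have the same derivatives of order less than $m$ at zero, and let
$$g_\varepsilon^{(m)}(y)=g_0^{(m)}\{\operatorname{sign}(y)(|y|-\varepsilon)_+\}.$$
Then $[g_\varepsilon]\le[g_0]$, and $g_\varepsilon\to g_0$ locally uniformly as $\varepsilon\to0$. On either side of a fixed interval, $g_\varepsilon$ is a polynomial of degree less than $m$ whose coefficients tend to zero. A fixed smooth cutoff removes these tails and changes the seminorm by $o(1)$.

To make the integral zero, subtract a fixed multiple of $R^{-1}\chi_1(\cdot/R)$, where $\chi_1$ is a smooth density supported in $[1,2]$. The seminorm and the $L_2$ norm of this term tend to zero as $R\to\infty$. ■

### A.1 Upper bounds

Divide $[0,T]\setminus\partial_n$ into *mesh intervals* of length of order $w_n^{-1}\log^{-6}n$.

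**Lemma 2** *There are events $\mathcal A_n$ with $P(\mathcal A_n^c)=O(n^{-4})$, and random variables $0\le\tau_n(x)\le Cn$, with the following properties, uniformly in $F\in\mathcal F$.*

*On $\mathcal A_n$, the ratio $\hat\sigma/\sigma$ tends to one uniformly. Also, for large $n$ and $x\notin\partial_n$, the error of (4) is at most $r(\tau)$ for every $\tau\ge\tau_n(x)\sigma(x)/\hat\sigma(x)$ in the domain of $r$.*

*Uniformly over mesh intervals $Q$ and $0\le z\le\log n$,*
$$P\Big(\sup_Q\tau_n>z,\ \mathcal A_n\Big)\le C\exp\{-(1-o(1))z^2/2\}. \tag{10}$$

**Proof of Lemma 2.** Let $\mu$ have density $Z$, and let $\tilde\mu$ be $\hat\mu$ with $W$ in place of $\hat W$. Let $\mathcal A_n$ be the event that $\sup_{[0,T]}|\hat W-W|\le n^{-1/2}\log n$ and that, for all intervals $S\subset[0,T]$,
$$|(\tilde\mu-\mu)(S)|\le\sqrt{|S|/n}\,\log n+n^{-1}\log^2n. \tag{11}$$
Both requirements fail with probability $O(e^{-c\log^2n})$. For the first, use the Dvoretzky–Kiefer–Wolfowitz inequality when $Z=h$. When $Z=f$, use its Kaplan–Meier version, due to Bitouzé, Laurent, and Massart (1999):
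$$P\{\sqrt n\,\|\bar F(\hat G-G)\|_\infty>z\}\le2.5e^{-2z^2+Cz}.$$
For (11), apply Bernstein's inequality to intervals with endpoints on a grid of step $1/n$, and use monotonicity.

On $\mathcal A_n$, the estimator $\check Z_n$ is uniformly consistent, and hence so is $\hat\sigma$. Put
$$Y_j(x)=\sqrt{n/b_j}\int K_j\{(y-x)/b_j\}\,d(\tilde\mu-\mu)(y),\qquad \tau_n(x)=\max_j\frac{(|Y_j(x)|-\sqrt j)_+}{qc_\beta\sigma(x)} .$$

The smoothing bias is at most $LB(K_j)b_j^\beta$. On $\mathcal A_n$, replacing $\tilde\mu$ by $\hat\mu$ changes the $j$th estimate by $O(n^{-1/2}\log^3n)$, which is smaller than $j^{-1/2}b_j^\beta$. Since $\sqrt j/\sqrt{nb_j}=j^{-1/2}b_j^\beta$, we obtain $Z(x)\in I(\tau)$ whenever $\tau\ge\tau_n(x)\sigma(x)/\hat\sigma(x)$.

For such a $\tau$, the supremum (4) is at least $Z(x)-r(\tau)$. If $z'\in I(\tau')$, then
$$|z'-Z(x)|\le\omega(\tau+\tau')\le r(\tau)+r(\tau').$$
So (4) is also at most $Z(x)+r(\tau)$.

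It remains to prove (10). Integration by parts and (11) show that, on $\mathcal A_n$, each $Y_j$ oscillates by $O(1/\log n)$ on $Q$. At a fixed $x\in Q$, the variable $Y_j(x)$ is a centred i.i.d. sum. Its variance is at most $(1+o(1))q^2c_\beta^2\sigma^2(x)$, and its terms are $O(n^{-c})$. Bernstein's inequality and the continuity of $\sigma$ bound the left side of (10) by
$$\sum_j2\exp\{-(1-o(1))(z+c\sqrt j)^2/2\}.\qquad■$$

**Proof of Theorem 1: (a) implies (b) and (5).** We have $b_j^\beta=j^qn^{-q/2}$ and $(nb_j)^{-1/2}=j^{q-1}n^{-q/2}$. For $\sqrt{u_n}\le\tau\le4u_n$, take $j=\lceil\tau\hat\sigma/(2L)\rceil$ in the definition of $\omega$ and use (2). For smaller $\tau$, use monotonicity. On $\mathcal A_n$, this gives
$$\omega(\tau)\le\hat\psi_n(x)\{\varphi(\tau/u_n)+o(1)\} \tag{12}$$
uniformly in $x$ and $\tau\le4u_n$. By (1), it follows that $\Delta=o(\psi_n)$ uniformly.

Let $E$ have upper box dimension less than $t_1^2$, and let $t_1<t_2<2$. For large $n$, the set $E$ meets at most $w_n^{t_1^2-c}$ mesh intervals. With $z=t_1u_n$, the bound (10) equals $w_n^{-t_1^2+o(1)}$. The product is summable along $n=\lfloor e^{\sqrt k}\rfloor$. By the Borel–Cantelli lemma and Lemma 2, along these sample sizes,
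$$\limsup_n\sup_{E\setminus\partial_n}|\hat Z_n^\rho-Z|/\psi_n\le\rho(t_2)\quad a.s. \tag{13}$$

The region $\partial_n$ is covered by $O(\log^{10}n)$ intervals of mesh length. The argument for (10), applied to $\check Z_n$ with $z=C\sqrt{\log\log n}$, gives
$$\sup_{\partial_n}|\check Z_n-Z|=O\{(\log\log n/n)^{q/2}\}\quad a.s. \tag{14}$$
along the same sample sizes.

The ratio of consecutive sizes tends to one. Hence (13) holds along all $n$, with the supremum taken over $E$. Countable unions and the continuity of $\rho$ give (b). Taking $E=[0,T]$ and $t_2\downarrow1$ gives (5). ■

**Proof of Theorem 1: (b) implies (c), for the same estimator.** The cases $t=0$ and $t=1$ are immediate. For $0<t<1$, let $\Gamma$ be the limit set of dyadic fractal percolation on $[0,T]$, with retention probability $2^{t^2-1}$, independent of the data.

The expected number of retained intervals at generation $j$ is $2^{jt^2}$, so $\dim_P\Gamma\le t^2$ a.s. By (b) and Fubini's theorem, for almost every data sequence, $\Gamma$ almost surely misses the Borel set $\mathcal E(\rho(t))$.

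On the other hand, $\Gamma$ meets any fixed compact set of Hausdorff dimension greater than $1-t^2$ with positive probability (Hawkes, 1981; Mörters and Peres, 2010, Theorem 9.5). Every Borel set of dimension greater than $1-t^2$ contains such a compact set (Davies, 1952). This proves (c). ■

**Proof of Theorem 2(iii).** By (12), the two preceding proofs apply to $\hat Z_n^*$ with $\rho=\varphi$. Solving $\varphi(t)=a$ gives $t^2=2^{-1/\beta}a^{2+1/\beta}$. This proves (5) and the reverse of (7) for rational $a$. Monotonicity extends the latter to all $a$.

Taking $j=\lceil1+\tau\rceil$ shows that, on $\mathcal A_n$,
$$\omega(\tau)\le Cn^{-q/2}(1+\tau)^q\qquad\text{for } \tau\le\log n-2.$$
At a fixed interior point, (10) gives $\tau_n(x)\le3\sqrt{\log\log n}$ eventually along $\lfloor e^{\sqrt k}\rfloor$, almost surely. This proves the pointwise rate in the interior, and (14) covers the endpoints.

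Taking $j=1$ gives $\omega(\tau)\le Cn^{-q/2}(1+\tau)$ on $\mathcal A_n$. By (10) and the bound $\tau_n\le Cn$, the expectation $\mathbb E\,\tau_n(x)^2I(\mathcal A_n)$ is bounded. Thus the interior contributes $O(n^{-q})$ to the IMSE on $\mathcal A_n$. By (11), the boundary contributes $O(|\partial_n|n^{-q}\log^Cn)$. By truncation, $\mathcal A_n^c$ contributes $O(n^{-2})$. This proves (8). ■

### A.2 The least favourable distributions

Fix numbers
$$0\le s<t<1,\qquad a_+,a_->0,\qquad a_++a_-<\varphi(s+t). \tag{15}$$
Choose $\kappa,\eta\in(0,1)$ with $(1-\eta)^2\kappa^q\varphi(s+t)\ge a_++a_-$, and take $g$ and $\varepsilon$ from Lemma 1(ii). We perturb $z_0$ on a closed interval $J\subset(0,T)$. If $J$ is short and the perturbation is small, then $\sigma$ stays on $J$ between constants $\sigma_-$ and $\sigma_+$ with $\sigma_-/\sigma_+\ge1-\eta$. Let $\bar\psi_n$ be $\psi_n$ computed with $\sigma_+$.

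Fix $R$ so large that $g$ vanishes outside $[-R/2,R/2]$ and $2\|g^{(m)}\|_\infty\le[g]R^{\beta-m}$. For a sample size $n$, define $b$ by
$$Lb^{\beta+1/2}=\frac{\sigma_-\kappa(s+t)u_n}{2\sqrt n}. \tag{16}$$
A *cell* is an interval $[y-Rb,y+Rb]$. Its *top* is $[y-\varepsilon b,y+\varepsilon b]$, and its *bump* is $g_y=Lb^\beta g\{(\cdot-y)/b\}$. Any signed sum of the bumps of disjoint cells has seminorm at most $L[g]$. By (16),
$$g_y\ge\tfrac12(a_++a_-)\bar\psi_n\quad\text{on the top}. \tag{17}$$

Choose $n_1<n_2<\cdots$ increasing sufficiently fast, and regard $J$ as the top of level zero. At level $k$, use $n=n_k$ and place as many disjoint cells as possible in the middle half of each top of level $k-1$. Give all bumps independent fair signs. Let $Z_k$ be $z_0$ plus the signed bumps of levels at most $k$, and let $Z=\lim Z_k$.

To check that $[Z]\le L$, note that $Z_{k-1}^{(m)}$ is constant on each top of level $k-1$. Consider the increment of $Z_k^{(m)}$ between two points. The old and new bumps can both contribute only if the points are at least a quarter of the length of such a top apart. The $m$th derivatives of the new bumps tend uniformly to zero as $n_k\to\infty$. We can therefore ensure that
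$$[Z_k]\le\max\{[Z_{k-1}],L[g]\}+2^{-k}L(1-[g]),$$
which gives $[Z]\le L$. We also ensure that $\|Z-Z_k\|_\infty=o(\bar\psi_{n_k})$. Every bump has integral zero, so $Z$ defines an $F\in\mathcal F$ that agrees with $F_0$ outside $J$.

Let $\mathcal C$ be the nonrandom Cantor set of points that lie in a cell of every level. Let $\nu$ be the probability measure on $\mathcal C$ that gives equal mass $\nu_k$ to all cells of level $k$. The total length of these cells is at least $C^{-k}$, and we may require $C^{k+1}\le\log\log n_k$. It follows that
$$\nu_k=w_{n_k}^{-1+o(1)},\qquad \nu(I)\le|I|^{1-o(1)}\quad\text{for intervals } I \text{ with } |I|\to0. \tag{18}$$
Indeed, $\nu(I)\le3C^k|I|$ when $|I|$ lies between the cell lengths of levels $k$ and $k-1$.

To define $\Pi$, perform this construction independently for every rational choice in (15), on disjoint intervals $J_1,J_2,\dots$, and add the perturbations. Make the $i$th perturbation and its first $m$ derivatives smaller than both $2^{-i}$ and $(L/2)(|J_i|/4)^{\beta-m}$. Since it is supported in the middle half of $J_i$, the sum still has seminorm at most $L$. From now on we work inside one of these intervals, and probabilities refer jointly to the signs and the data.

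For a given estimator, put
$$A_k^+=\{x:\ \hat Z_{n_k}(x)-Z_{k-1}(x)\ge\tfrac12(a_--a_+)\bar\psi_{n_k}\},$$
and let $A_k^-$ be its complement. By (17), if $x$ lies in the top of a level $k$ cell with sign $\pm$, and $x\in A_k^\mp$, then
$$|\hat Z_{n_k}(x)-Z(x)|\ge(a_\pm-o(1))\bar\psi_{n_k}. \tag{19}$$

We shall *declare* a sign for each cell. An *error of type* $\pm$ is a cell with true sign $\pm$ and declared sign $\mp$. At level $k$, write $n=n_k$, $w=w_n$, and
$$N_+=\lceil w^{s^2}\rceil,\qquad N=\lceil w^{t^2-s^2}\rceil,\qquad N_-=NN_+ .$$
A *block* is a family of $N_-$ cells, divided into $N$ *sub-blocks* of $N_+$ cells.

**Lemma 3** *Let $0\le n'<n$. Let $\mathcal G$ be generated by the first $n'$ observations and by all signs except those of the level under consideration. Suppose that disjoint blocks are chosen $\mathcal G$-measurably among the cells that contain none of $X_1,\dots,X_{n'}$. Suppose also that the declarations depend only on $\mathcal G$ and the first $n$ observations.*

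*Then, for large $n$ and with probability at least $1-1/n$, every block contains an error of type $-$, or contains errors of type $+$ in at least $N/10$ of its sub-blocks.*

**Proof of Lemma 3.** Since the bumps have integral zero, the likelihood of an observation involves the signs of this level only through the cell containing it. The probability of falling in a given cell does not involve them at all. This has two consequences.

- Given $\mathcal G$ and the cell membership of every observation, the pairs (sign, observations in the cell) are independent across the cells of the blocks, and the signs are fair.
- Given $\mathcal G$ and all $n$ observations, the signs are independent. Their odds are the likelihood ratios of their cells.

A cell has probability $p\ge cb$. By Chernoff's bound, outside an event of probability $o(1/n)$, every cell receives at most $(1+1/\log n)np$ of the later observations. Condition on $\mathcal G$ and on such memberships.

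For a cell in a block, let $P_\theta$ be the law of its observations when its bump is multiplied by $\theta\in[-1,1]$. Put $\theta_0=(t-s)/(t+s)$. For one observation, the likelihood ratio of $\theta$ to $\theta_0$ is $1+U$, where
$$U=(\theta-\theta_0)\,\delta\,g_y(X)/Z(X)+O(\|g_y\|_1)$$
and $Z$ is evaluated under $\theta_0$. Under $P_{\theta_0}$ we have $\mathbb EU=0$ and $\sup|U|\to0$. Also,
$$n\|g_y\|_1^2\le2Rbn\|g_y\|_2^2\to0.$$
Summed over the observations of the cell, $\mathbb EU^2$ therefore equals $(\theta-\theta_0)^2V+o(\log n)$, where $V\le(1+o(1))\,n\int g_y^2/\sigma^2$. By (16), we can write $V=\{\kappa'(s+t)u_n/2\}^2$ with $0\le\kappa'\le\kappa+o(1)$.

Expanding $\log(1+U)$ and applying Chebyshev's inequality, we obtain, under $P_{\theta_0}$,
$$\frac{dP_1}{dP_{\theta_0}}=w^{-\kappa'^2s^2+o_P(1)},\qquad \frac{dP_{-1}}{dP_{\theta_0}}=w^{-\kappa'^2t^2+o_P(1)} .$$
These relations are uniform over the cells and the conditioning.

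Call a cell *doubtful* if $dP_{-1}/dP_1\ge w^{-\kappa(t^2-s^2)}$. Since $\kappa^2<\kappa$, this event has $P_{\theta_0}$-probability tending to one. Changing measure gives
$$P_1(\text{doubtful})\ge\tfrac12w^{-s^2}.$$
This includes the case $s=0$, where $P_{\theta_0}=P_1$.

A sub-block thus contains a doubtful cell of sign $+$ with probability at least $1-e^{-1/4}>1/5$. By Hoeffding's inequality, outside an event of probability $o(1/n)$, every block has at least $N/5$ such sub-blocks.

Now condition instead on $\mathcal G$ and all $n$ observations. The declarations are then fixed. Each doubtful cell independently has sign $-$ with probability at least $\frac12w^{-\kappa(t^2-s^2)}$. If at least $N/10$ doubtful cells of a block are declared $+$, the probability that the block has no error of type $-$ is at most
$$\exp\{-w^{(1-\kappa)(t^2-s^2)}/20\}.$$
The sum of these bounds over the blocks is $o(1/n)$.

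Outside the excluded events, a block without an error of type $-$ has fewer than $N/10$ doubtful cells declared $+$. At least $N/5-N/10$ of its sub-blocks then contain a cell of sign $+$ that is declared $-$. ■

### A.3 From errors to dimension

An estimator can learn where it erred earlier, and it can favour different signs at different places. We therefore cannot fix the type of error in advance. The next proof builds a single measure that follows whichever type occurs.

**Lemma 4** *For every estimator and every rational choice in (15), almost surely*
$$\dim_H\{e\ge a_+\}\ge1-s^2\qquad\text{or}\qquad\dim_H\{e\ge a_-\}\ge1-t^2 .$$
*If $s=0$ and (6) holds, the second inequality holds almost surely.*

**Proof of Lemma 4.** Declare a cell of level $k$ to be $+$ if $A_k^+$ carries at least half of its $\nu$-mass, and $-$ otherwise.

Choose compact sets $\tilde A_k^\pm\subset A_k^\pm\cap\mathcal C$ that omit at most $\nu_k/10$ of the $\nu$-mass of $A_k^\pm$. They can be chosen measurably from the first $n_k$ observations and the signs of lower levels. To do so, use inner regularity on the product of this sample space with $\mathcal C$ to exhaust $A_k^\pm$ by compact sets, up to a null set. Then take the first sufficiently large section.

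Fix $\zeta>0$ and $0<\alpha_-\le\alpha_+$ with $\alpha_-<1-t^2$ and $\alpha_+<1-s^2$. We shall choose nonrandom levels $k_1<k_2<\cdots$, and we write $\gamma_i=\nu_{k_i}$ and $\gamma_0=1$.

We construct a tree of compact sets, called *nodes*, and distribute a unit mass $\lambda$ along it. The root is $\mathcal C$. A node of stage $i$ lies in its own cell of level $k_i$ and has $\nu$-mass at least $\gamma_i/4$. It depends only on the first $n_{k_i}$ observations and the signs of levels at most $k_i$.

*Step 1: choosing blocks.* Suppose that stage $i-1$ is complete, and let $S$ be one of its nodes. Consider the cells of level $k$ in which $S$ has $\nu$-mass at least $0.9\nu_k$. Discard those containing one of the first $n_{k_{i-1}}$ observations; nothing is discarded when $i=1$. Group the remaining cells from left to right into sub-blocks and blocks, and drop an incomplete last block.

By martingale convergence, and because $N_-\nu_k\to0$, the total $\nu$-mass of these blocks tends to $\nu(S)$ as $k\to\infty$. Choose $k=k_i$ so large that the following two statements hold, outside an additional event of probability $\zeta2^{-i}$.

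- The conclusion of Lemma 3 holds.
- The blocks of each node have total $\nu$-mass at least $\gamma_{i-1}/5$.

By (18), we may also require
$$50N_\pm\gamma_i/\gamma_{i-1}\le\gamma_i^{\alpha_\pm}. \tag{20}$$

*Step 2: choosing children.* Divide $\lambda(S)$ equally among the blocks of $S$. If a block has an error of type $-$, give all its mass to the first such cell. Otherwise, take the first error of type $+$ in each sub-block that has one, and divide the mass equally among these cells.

In each selected cell, the child of $S$ is the part of $S$ that lies in the set $\tilde A_k^\pm$ of the declared sign. Its $\nu$-mass is at least $(0.5-0.1-0.1)\gamma_i>\gamma_i/4$. The child inherits the type of the error.

Each block receives mass at most $50\lambda(S)N_-\gamma_i/\gamma_{i-1}$. Each child of type $+$ receives at most $50\lambda(S)N_+\gamma_i/\gamma_{i-1}$. By (20), these masses are at most $\gamma_i^{\alpha_-}$ and $\gamma_i^{\alpha_+}$ respectively.

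With probability at least $1-\zeta$, the construction never stops and defines a probability measure $\lambda$ on $\mathcal C$. By compactness, each branch determines a point that lies in all its nodes. By (19), that point has $e\ge a_\pm$ if its branch has infinitely many nodes of type $\pm$.

*Step 3: masses of intervals.* Let $I$ be an interval with $\gamma_i\le\nu(I)<\gamma_{i-1}$. It meets at most two nodes of stage $i-1$. For each of them, at most $\nu(I)/(N_-\gamma_i)$ blocks lie inside $I$, and at most two further blocks meet $I$. Therefore
$$\lambda(I)\le2\{50\gamma_{i-1}^{\alpha_--1}\nu(I)+2\gamma_i^{\alpha_-}\}\le104\,\nu(I)^{\alpha_-}. \tag{21}$$

Let $\lambda_{i_0}$ be the restriction of $\lambda$ to the branches that have type $+$ at every stage from $i_0$ onwards. For $i>i_0$, the same count with sub-blocks in place of blocks gives
$$\lambda_{i_0}(I)\le104\,\nu(I)^{\alpha_+}. \tag{22}$$
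An interval with $\nu(I)=0$ meets at most two nodes of every stage, so it has $\lambda(I)=0$.

*Step 4: conclusion.* Suppose that the branches with infinitely many nodes of type $-$ have positive $\lambda$-mass. Then (18), (21) and the mass distribution principle give $\dim_H\{e\ge a_-\}\ge\alpha_-$. Otherwise some $\lambda_{i_0}$ is nonzero, and (22) gives $\dim_H\{e\ge a_+\}\ge\alpha_+$. Letting $\zeta\to0$, and then letting $\alpha_\pm$ increase to their bounds, proves the first assertion.

Now suppose that $s=0$ and that (6) holds. By (19), the errors of type $+$ at a large level $k$ have total $\nu$-mass at most
$$2\,\nu\{x:\ |\hat Z_{n_k}(x)-Z(x)|\ge a_+\bar\psi_{n_k}/2\}.$$
This tends to zero in probability, by (6) and dominated convergence with respect to $\Pi\otimes\nu$.

Here $N_+=1$. By Lemma 3, the blocks without an error of type $-$ have at most ten times this mass. We may therefore discard them in Step 1 and still retain mass $\gamma_{i-1}/5$ for each node. All children then have type $-$, and the second inequality follows. ■

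**Proof of Theorem 1: (c) implies (a).** If (1) fails, then by continuity and symmetry it fails at some $0<s_0<t_0<1$. Choose rational numbers satisfying (15) with
$$s<s_0,\qquad t<t_0,\qquad a_+>\rho(s_0),\qquad a_->\rho(t_0).$$
By Lemma 4 and Fubini's theorem, there is an $F\in\mathcal F$ under which, almost surely,
$$\dim_H\mathcal E(\rho(s_0))>1-s_0^2\qquad\text{or}\qquad\dim_H\mathcal E(\rho(t_0))>1-t_0^2 .$$
This contradicts (c). ■

**Proof of Theorem 2(i) and (ii).** For $\Pi$-almost every $F$, the conclusions of Lemma 4 hold almost surely for all rational choices at once.

For (i), take rational $a^{1/q}<s<t<1$ and rational $a_+=a_-\in(a,s^q)$. Either alternative of Lemma 4 gives $\dim_H\mathcal E(a)\ge1-t^2$. Let $t\downarrow a^{1/q}$.

For (ii), take $s=0$, a rational $t<1$ with $\varphi(t)>a$, a rational $a_-\in(a,\varphi(t))$, and a small rational $a_+$. Lemma 4 gives $\dim_H\mathcal E(a)\ge1-t^2$. Let $t\downarrow\varphi^{-1}(a)$. ■

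**Proof of Proposition 1.** Take $s=0$ in (15). Group all cells of level $k$ into blocks, apart from an incomplete last one. Declare a cell $+$ if $A_k^+$ covers at least half the length of its top, and apply Lemma 3 with $n'=0$.

Suppose that the conclusion of the lemma holds and that there is no error of type $-$. Then a fixed proportion of the cells are errors of type $+$. The tops have total length at least $c/\log\log n_k$, so (19) gives
$$\int_0^T(\hat Z_{n_k}-Z)^2\ge c\,n_k^{-q}\,\frac{(\log n_k)^q}{\log\log n_k}.$$
By (8) and Markov's inequality, this event has probability tending to zero.

An error of type $-$ therefore occurs with probability tending to one, and hence infinitely often almost surely. By (19), the upper limit in the proposition is at least $a_-$. Letting $t\uparrow1$ and $a_+\downarrow0$ allows $a_-\uparrow A$. ■

**Proof of Proposition 2.** Put $t_0^2=\dim_PE$. For the upper bound, apply Theorem 1(b) with $\rho$ equal to the tangent to $t^q$ at $t_0$, or with $\rho=\varphi$ if $t_0=0$.

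For the lower bound, we may assume that $a>0$. Choose $s<t<t_0$ such that (15) holds with $a_+=a_-=a$.

By Joyce and Preiss (1995), a Borel set of infinite $d$-dimensional packing measure contains a compact set of finite positive measure. Apply this with $t^2<d<t_0^2$, and pass to the support of the restricted measure. We obtain a compact set $E_0\subset E\cap(0,T)$, all of whose nonempty relatively open subsets have upper box dimension at least $d$.

Modify the construction of Section A.2 as follows. Use a single interval $J$ centred at a point of $E_0$, and process one top per level, in order of creation. For arbitrarily large $n$, the middle half of the current top contains $N_-=w_n^{t^2+o(1)}$ disjoint cells centred in $E_0$. Choose such an $n$ as $n_k\ge2^k$, and let these cells form level $k$. The proof that $F\in\mathcal F$, the bound (19) and Lemma 3 are unchanged. The points that lie in infinitely many cells form a Cantor set $\mathcal C\subset E_0$.

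Declare a cell $+$ if $A_k^+$ is nonmeagre in its intersection with $\mathcal C$, and $-$ otherwise. This is a measurable rule, because the set of parameters at which a Borel set has a nonmeagre section is Borel (Kechris, 1995, Theorem 16.1). By Lemma 3 and the Borel–Cantelli lemma, almost surely every sufficiently late level contains an error.

Fix $k_0$, and consider the points of $\mathcal C$ to which (19) applies at some level $k\ge k_0$. They form a Borel set that is nonmeagre in every nonempty open subset of $\mathcal C$, and this set is therefore comeagre. By Baire's theorem, some point belongs to these sets for all $k_0$. That point lies in $E$ and has $e\ge a$. Fubini's theorem provides the required $F$. ■
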